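\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Generic Identifiability of All but the Earliest Splits\\ in a Language Family with Continuous Borrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2023, Warnow, Evans, and Nakhleh proved that a linguistic phylogenetic network is identifiable when its contact edges form vertex-disjoint cycles of length at least six. They pointed to the dialect continuum as a harder problem.
Here we study a model in which every language borrows continuously from every contemporary. Each language has its own substitution rate, each ordered pair has its own borrowing rate, and the rates are constant between splits of the genetic tree but may all change at every split. No bound is placed on the amount of borrowing.
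We assume that the homoplastic states are known and that their total frequency is constant. We prove that, outside a set of rates of measure zero, the probabilities with which sets of present-day languages share a state determine every split after the first seven. They also determine the order of these splits and, up to the choice of time scale, all rates from the eighth split onwards.
The same holds for equal-input characters with generic state frequencies, where every state is homoplastic.
Some exception for the earliest splits is necessary: on an open set of rates, homoplasy-free characters cannot distinguish between any two arrangements of the four oldest subgroups.
\end{abstract}

\section{Introduction}

Languages resemble each other both through descent and through contact. The tree model emphasizes the first mechanism and the wave model the second. It is still debated whether a tree is meaningful for a family whose members remained in contact as they diverged \cite{francois,jacqueslist}. Part of this debate is a mathematical question: if a family does have a genetic tree, but borrowing never stops, do the present-day languages determine that tree?

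One way to model contact is to add individual contact edges to the genetic tree \cite{nrw}. Warnow, Evans, Ringe, and Nakhleh \cite{wern} proposed a model of character evolution on such networks in which the homoplastic states are known. Warnow, Evans, and Nakhleh \cite{wen} showed that, under a version of this model, the unrooted network can be estimated consistently if its cycles are vertex-disjoint and have at least six vertices. They named the dialect continuum as a greater challenge and did not treat it. Identifiability results for biological networks likewise concern finitely many reticulations in a restricted arrangement \cite{aabr,brits}.

Transfer that goes on continuously has been studied in several settings. Kelly and Nicholls \cite{kelly} developed inference for a stochastic Dollo model with lateral transfer. Species trees can be recovered from gene trees when the rate of transfer is suitably bounded \cite{rochsnir,steel,daskalakis}. For character data, Kubatko, Linz, and Wicke \cite{klw} treated two and three taxa with a single transfer rate. The work closest to ours is that of Olds and Sullivant \cite{olds}. They divide the tree into tiers and allow a separate transfer rate for each ordered pair of lineages in each tier. They prove that the unrooted tree is generically identifiable when transfer occurs only between sibling lineages.

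The proofs in \cite{wen,olds} rely on the absence of most possible contacts, which makes some quartets impossible or some flattenings of low rank. In this article every contact is present. We combine the characters of \cite{wern,wen} with the transfer process of \cite{olds} on the complete directed graph. Borrowing may be asymmetric and much faster than substitution, and we assume no lexical clock. Every partition of the languages into cognate classes then has positive probability, and the two most similar languages need not be sisters.

We show that, for almost all choices of rates that are constant between splits, the history is nevertheless identifiable back to the time when the family had eight languages. This includes the rooted subtrees below those eight languages, the order of their splits, and the direction and amount of all later borrowing. To our knowledge, this is the first identifiability theorem from character data that allows unknown, unequal and unbounded rates of transfer between all pairs of lineages. It complements the results above and does not contain them, since it concerns generic positive rates.

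The proof starts from the observation that the model is closed under letting its last period run a little longer. If two histories give the same data, the present-day dynamics of the second must therefore point in a direction tangent to the model of the first. We show that only the true dynamics, up to speed, have this property. This replaces a global nonlinear problem by a question about the rank of one linear map. The use of tangent spaces to prove generic uniqueness is familiar from tensor decomposition \cite{chiantini}.

Section \ref{sec:foundations} defines the model. Section \ref{sec:tree} states the identifiability theorems and gives a consistent estimator, and Section \ref{sec:top} shows that the earliest splits can be lost. Sections \ref{sec:practical} and \ref{sec:future} discuss limitations and open questions. The longer proofs are in the appendix.

\section{Mathematical Foundations}
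\label{sec:foundations}

\subsection{Basic terminology}

Let $\mathcal L$ be a set of $n$ present-day languages. A \emph{ranked tree} $T$ is a sequence $X_1,\dots,X_n$ of partitions of $\mathcal L$, where $X_1=\{\mathcal L\}$ and $X_k$ is obtained from $X_{k-1}$ by splitting one block in two. Thus $T$ is a rooted binary genetic tree together with the order of its splits. The $k$ blocks of $X_k$ are the languages of \emph{epoch} $k$. Only products of rates and durations affect the data, so we give every epoch unit duration.

Characters evolve independently and with the same distribution. As in \cite{wern,wen}, each state is known to be either homoplastic or non-homoplastic. A substitution produces a homoplastic state or a non-homoplastic state that has never occurred before. At a split, both daughters receive the state of the parent. During an epoch:
\begin{itemize}
\item if language $i$ has a non-homoplastic state, it undergoes a substitution at rate $m_i$;
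\item for each $j\ne i$, language $i$ replaces its state by the state of $j$ at rate $b_{ij}$.
\end{itemize}
We assume that the probability $\nu>0$ of having a non-homoplastic state is the same for all languages at all times. This holds for homoplasy-free characters, and also when the substitution processes have a common stationary distribution that is used at the root. Nothing else is assumed about the homoplastic states.

The rates of epoch $k$ are recorded in the $X_k\times X_k$ matrix $Q_k$ with off-diagonal entries $b_{ij}$ and diagonal entries $-m_i-\sum_{j\ne i}b_{ij}$. A \emph{history} is a pair $(T,\theta)$, where $\theta=(Q_2,\dots,Q_n)$ and all rates $m_i,b_{ij}$ are nonnegative. We call $\theta$ \emph{positive} if all rates are positive. The positive parameters form an open subset of a Euclidean space, and ``almost every'' refers to Lebesgue measure.

\subsection{The sharing vector}

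For a set $A$ of contemporary languages, let $M(A)$ be $1/\nu$ times the probability that all members of $A$ have the same non-homoplastic state. We call $M$ the \emph{sharing vector}, and write $M_k$ for its value at the end of epoch $k$. Our positive results use only $M_n$.

For a finite set $X$, let $V=V(X)$ be the space of functions on $\{\emptyset\}\cup\{A\subseteq X:|A|\ge2\}$. We always read a singleton as $\emptyset$, so sharing vectors lie in $V$ and have $M(\emptyset)=1$. Write $A-i+j$ for $(A\setminus\{i\})\cup\{j\}$. For any $X\times X$ matrix $Q$, define the operator $L_Q$ on $V$ by $(L_Qf)(\emptyset)=0$ and
\[
(L_Qf)(A)=\sum_{i\in A}\sum_{j\in X}Q_{ij}\,f(A-i+j)\qquad(|A|\ge2).
\]
A substitution at $i\in A$ destroys the event that $A$ shares a non-homoplastic state, and never creates it. After $i$ borrows from $j$, the event holds exactly when it previously held for $A-i+j$. Hence $dM/dt=L_QM$ during an epoch with matrix $Q$. This is the usual duality between the voter model and coalescing random walks \cite{holley}.

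Suppose that an epoch with language set $X$ begins with a split whose daughters are $p$ and $q$. Put $O=X\setminus\{p,q\}$, and for $C\subseteq O$ write $Cp$, $Cq$, $Cpq$ for the unions of $C$ with $\{p\}$, $\{q\}$, $\{p,q\}$. Just after the split, the sharing vector lies in
\[
W=\{f\in V: f(\{p,q\})=f(\emptyset),\ f(Cp)=f(Cq)=f(Cpq)\text{ for }\emptyset\ne C\subseteq O\}.
\]
This subspace has codimension $2^{|X|-1}-1$. Replacing $p$ and $q$ by their parent defines an isomorphism $\iota$ from the space of the preceding epoch onto $W$, and
\begin{equation}\label{eq:recursion}
M_k=\exp(L_{Q_k})\,\iota M_{k-1}.
\end{equation}
For fixed $T$, this formula makes $M_n$ an entire function of $\theta$.

We will use the following observation.
\begin{quote}
$(*)$ If $Q$ has positive rates, $t>0$, and $0\le f\le1$, then $(e^{tL_Q}f)(A)<1$ whenever $|A|\ge 2$.
\end{quote}
Indeed, $L_Q$ generates a Markov chain on sets that is killed at rate $\sum_{i\in A}m_i>0$ while it is at $A$.

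\section{Constructing the genetic tree}
\label{sec:tree}

\subsection{Identifiability}

\begin{theorem}\label{thm:main}
Let $T$ be a ranked tree on $n\ge9$ languages. For almost every positive $\theta$, every history $(T',\theta')$ with the same present-day sharing vector as $(T,\theta)$ satisfies
\[
X'_k=X_k\quad(8\le k\le n)\qquad\text{and}\qquad Q'_k=Q_k\quad(9\le k\le n).
\]
\end{theorem}

Only the true history is required to be generic. The competing history may have vanishing rates, and even epochs in which nothing happens.

The proof is given in the appendix and rests on two lemmas. The first says that two models of equal dimension almost surely have the same tangent space wherever they meet.

\begin{lemma}\label{lem:sard}
Let $\phi$ and $\psi$ be smooth maps from Euclidean spaces into a common Euclidean space. Suppose that both have rank at most $\ell$ everywhere and that $\phi$ has rank $\ell$ almost everywhere. Then for almost every $\theta$, every $\theta'$ with $\psi(\theta')=\phi(\theta)$ satisfies $\im d\psi(\theta')=\im d\phi(\theta)$.
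\end{lemma}

\begin{proof}
By the constant rank theorem, the points where $\phi$ has rank $\ell$ are covered by countably many open sets, on each of which $\phi$ is a submersion onto an $\ell$-dimensional submanifold $S$. We may assume that some linear map $\rho$ to $\mathbb R^\ell$ is a chart on $S$. Preimages of null sets under submersions are null, so it suffices to show that the exceptional values form a null subset of $S$.

By Sard's theorem applied to $\rho\circ\psi$, the points of $S$ that $\psi$ attains with rank less than $\ell$ form a null set. The points where $\psi$ has rank $\ell$ are covered by countably many open sets, each mapped submersively onto an $\ell$-dimensional submanifold $S'$. At a point of $S\cap S'$ where the tangent spaces differ, some local defining function of $S'$ has nonzero differential along $S$. Near this point, $S\cap S'$ lies in a hypersurface of $S$. So these points also form a null set.
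\end{proof}

The second lemma compares running new dynamics $H$ for an instant at the present day with changing the rates by $H'$ throughout the last epoch. With $L=L_Q$ and $x\in W$, define a linear map on pairs of $X\times X$ matrices by
\[
\Psi_{Q,x}(H,H')=\Big(e^{-L}L_He^{L}-\int_0^1e^{-sL}L_{H'}e^{sL}\,ds\Big)x \ \in V/W .
\]
Note that $\Psi_{Q,x}(Q,Q)=0$.

\begin{lemma}\label{lem:rank}
Let $T$ be a ranked tree on $n\ge2$ languages, and put $Q=Q_n$ and $x=\iota M_{n-1}$. For almost every $\theta$:
\begin{itemize}
\item[(i)] if $n\le5$, then $H'\mapsto\Psi_{Q,x}(0,H')$ is surjective;
\item[(ii)] if $n\ge7$, then $H'\mapsto\Psi_{Q,x}(0,H')$ is injective;
\item[(iii)] if $n\ge9$, then the kernel of $\Psi_{Q,x}$ is spanned by $(Q,Q)$.
\end{itemize}
\end{lemma}

The proof is in the appendix. Parts (i) and (ii) imply that all ranked trees give models of the same dimension, so that Lemma \ref{lem:sard} applies. Part (iii) then identifies the last epoch.

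\subsection{Characters with only homoplastic states}

Theorem \ref{thm:main} extends to the \emph{equal-input} model on a finite state set. Here the root state is drawn from a fixed distribution, language $i$ redraws its state from that distribution at rate $m_i$, and borrowing is as before. This includes the stationary two-state model and the F81 model of DNA evolution. Fix a state with frequency $\pi\in(0,1)$, and let $M(A)$ be $1/\pi$ times the probability that all members of $A$ have this state. The value of $\pi$ can be read from any one language.

\begin{theorem}\label{thm:finite}
For each $n\ge9$, the conclusion of Theorem \ref{thm:main} holds under the equal-input model for all but finitely many values of $\pi$.
\end{theorem}

\subsection{The \emph{Sharing-Frequency Estimator} (\emph{SFE})}

Given $N$ characters, \emph{SFE} proceeds as follows.
\begin{itemize}
\item Compute the empirical sharing vector $\widehat M$, estimating $\nu$ from one language.
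\item Among all histories whose sharing vector is within $N^{-1/3}$ of $\widehat M$ in every coordinate, return one that minimizes $\|\theta\|$. If there is none, return an arbitrary history.
\end{itemize}

\begin{corollary}\label{cor:consistent}
Under the model of Section \ref{sec:foundations}, for $n\ge9$ and almost every positive $\theta$, \emph{SFE} is a strongly consistent estimator of $X_8,\dots,X_n$ and $Q_9,\dots,Q_n$. In particular, it recovers the whole rooted genetic tree of a family that is analyzed with seven outgroups, provided that these separated from the family and from one another before its first split.
\end{corollary}

\begin{proof}
By Hoeffding's inequality and the Borel--Cantelli lemma, the true history is almost surely feasible for all large $N$. The estimates are then bounded. Each of their limit points is a history with the true sharing vector, so Theorem \ref{thm:main} applies to it. In the case of seven outgroups, the family is a block of $X_8$.
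\end{proof}

\section{The earliest splits}
\label{sec:top}

Theorem \ref{thm:main} says nothing about the arrangement of the eight oldest subgroups. We do not know the best possible constant, but some exception of this kind is necessary, even for unrooted trees and even if the entire character distribution is known.

\begin{theorem}\label{thm:top}
Suppose that characters are homoplasy-free, and let $T$ be a ranked tree on $n\ge4$ languages. There is a nonempty open set of positive $\theta$ with the following property. Every ranked tree $T'$ with $X'_k=X_k$ for all $k\ge4$ has positive parameters $\theta'$ such that $(T',\theta')$ and $(T,\theta)$ give the same distribution of cognate partitions.
\end{theorem}

The equality is exact and occurs at finite rates. The proof is in the appendix.

\section{Practical considerations}
\label{sec:practical}

Our results concern the information in the character distribution. We give no polynomial bound on the running time of \emph{SFE} or on the number of characters it needs. The trace of an old split decays exponentially under later substitution and borrowing, so the required number may be far larger than a real word list provides.

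The assumptions also matter. All characters have the same rates, the rates change only at splits, and every language that takes part in borrowing has a sampled present-day descendant. Histories in which some borrowing rates are exactly zero, or in which rates are tied together, form sets of measure zero. They are allowed as competitors, but the theorems make no promise when the true history is of this kind. Similarly, Theorem \ref{thm:finite} does not settle any particular value of $\pi$, such as the Jukes--Cantor value $1/4$.

\section{Future Work}
\label{sec:future}

Theorems \ref{thm:main} and \ref{thm:top} leave open the splits that create the fifth through eighth languages. Lemma \ref{lem:rank}(iii) requires $2^{n-1}-1\ge 2n^2-1$, so it fails for $3\le n\le7$. Using the full distribution of cognate partitions would supply more equations and might lower the threshold. It would also be useful to treat a prescribed geographic contact graph, rates that vary across characters, and extinct donor languages. For applications, the main problem is to find an efficient estimator with finite-sample guarantees.

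\section*{Appendix}

We first prove Lemma \ref{lem:rank}, and then restate and prove Theorems \ref{thm:main}--\ref{thm:top}.

\subsection*{Proof of Lemma \ref{lem:rank}}

Each assertion says that some minor of the relevant map is nonzero. These minors are entire functions of $\theta$, so it suffices to verify each assertion at one complex parameter value. Put $X=X_n$ and $r=|O|=n-2$. Take $Q_k=0$ for $k<n-1$, and take $Q_{n-1}$ diagonal, with entry $-\log2$ on $O$ and $0$ at the parent of $p,q$. For every tree, this gives
\[
x(A)=2^{-|A\cap O|}\quad(|A|\ge2),\qquad x(\emptyset)=1 .
\]
We fix this $x$ and look for $Q$. Steps 1 and 2 show that the exponentials in $\Psi$ may be treated as nearly free variables. Steps 3 and 4 use this freedom to reduce $\Psi$ to a sparse linear system, which Step 5 solves.

Fix $D=\diag(d_i)$ such that all subset sums $d(A)=\sum_{i\in A}d_i$ are distinct. Then $L_D$ is diagonal, with simple eigenvalues $d(A)$. For $Q$ near $D$ we can therefore write $L_Q=\Gamma\diag(\lambda_A)\Gamma^{-1}$, where $\Gamma$ and the $\lambda_A$ are holomorphic in $Q$, $\lambda_\emptyset=0$, and $\Gamma$ has unit diagonal. At $Q=D$ we have $\Gamma=I$ and $\lambda_A=d(A)$.

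\paragraph{Step 1: relations among the eigenvalues.}
\emph{If $\sum_{|A|\ge2}c_A\lambda_A$ vanishes identically near $D$, then $c_A$ depends only on $|A|$, and $\sum_A c_A|A|=0$.}

The second claim follows by adding a multiple of the identity to $D$. For the first, put $c_A=0$ for $|A|\le1$. Let $S\subseteq X$ have $s\ge2$ elements, and let $Q$ be $D$ plus entries $\epsilon$ along a directed cycle through $S$. The operator $L_Q$ is block triangular with respect to $|A|$, and its diagonal blocks preserve $A\setminus S$ and $k=|A\cap S|$.

Order $S$ along the cycle, and let $Q^{(k)}$ be the $S\times S$ submatrix of $Q$ with the entry that closes the cycle multiplied by $(-1)^{k-1}$. The block with given $A\setminus S$ and $k$ is $d(A\setminus S)I$ plus the action of $Q^{(k)}$ as a derivation on the $k$th exterior power. Indeed, only the closing move changes the order of the $k$ elements, and it does so with sign $(-1)^{k-1}$. (This is the Jordan--Wigner argument for a ring \cite{lsm}.) The eigenvalues of the block are thus $d(A\setminus S)$ plus sums of $k$ distinct roots of $\prod_{l\in S}(\lambda-d_l)=(-1)^{k-1}\epsilon^s$. Hence
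\[
\lambda_A=d(A)-\epsilon^s(-1)^{|A\cap S|}\sum_{l\in A\cap S}\ \prod_{m\in S\setminus\{l\}}\frac1{d_l-d_m}+O(\epsilon^{2s}).
\]
With $\psi_l=\sum_{A\ni l}c_A(-1)^{|A\cap S|}$, we obtain $\sum_{l\in S}\psi_l\prod_{m\in S\setminus\{l\}}(d_l-d_m)^{-1}=0$. The same holds for all nearby $d$, so this is an identity of rational functions. Its residue at $d_l=d_m$ gives $\psi_l=\psi_m$, that is,
\[
\sum_{C\subseteq X\setminus\{l,m\}}\big(c_{C\cup\{l\}}-c_{C\cup\{m\}}\big)(-1)^{|C\cap S|}=0 .
\]
This holds for every $S\supseteq\{l,m\}$. The Hadamard matrix $\big((-1)^{|C\cap S|}\big)$ is invertible, so $c_{C\cup\{l\}}=c_{C\cup\{m\}}$ for all $C,l,m$, as required.

\paragraph{Step 2: freeing the exponentials.}
Put $\widehat H=\Gamma^{-1}L_H\Gamma$ and $\widehat H'=\Gamma^{-1}L_{H'}\Gamma$. For a number $t$ and nonzero numbers $g_A$ with $g_\emptyset=1$, define a matrix $E$ by
\[
E_{AA}=\widehat H_{AA}-t\widehat H'_{AA},\qquad
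E_{AB}=\frac{g_B}{g_A}\widehat H_{AB}-\frac{g_B/g_A-1}{\lambda_B-\lambda_A}\widehat H'_{AB}\quad(A\ne B).
\]
Let $\widetilde\Psi_{Q,t,g}(H,H')=\Gamma E\Gamma^{-1}x\in V/W$. When $g_A=e^{t\lambda_A}$, this equals $\Psi_{tQ,x}(H,tH')$.

Call a positive vector $g$ \emph{balanced} if there is a real $w$ such that, for $2\le k\le n$, the mean of $\log g_A$ over the sets of size $k$ is $kw$. We claim that it suffices to prove the rank assertions for $\widetilde\Psi_{Q,1,g}$, with some $Q$ near $D$ and some balanced $g$.

To see this, consider a minor of $\widetilde\Psi$. It is a finite sum $\sum_cF_c(Q,t)\prod_Ag_A^{c_A}$, where the $c$ are integer vectors and each $F_c$ is holomorphic in $Q$ and polynomial in $t$. Suppose that it vanishes whenever $g_A=e^{t\lambda_A}$. Group the vectors $c$ according to the function $\sum_A c_A\lambda_A$ of $Q$. For a dense set of $Q$, these finitely many functions take distinct values. The functions $t^je^{\mu t}$ are linearly independent, so the $F_c$ in each group sum to zero. By Step 1, the monomials in a group agree at every balanced $g$. So the minor vanishes for all $Q$, all $t$ and all balanced $g$. This proves the claim, and from now on $t=1$.

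\paragraph{Step 3: a first-order expansion.}
Take $Q=D+\epsilon J$, where $J_{pj}=1$ for $j\ne p$ and all other entries of $J$ vanish. We use the following $2n^2-1$ unknowns:
\begin{itemize}
\item two matrices $h,h'$ with zero diagonal;
\item numbers $\omega_j,\omega'_j$ for $j\ne p$, subject to $\omega_q=\omega'_q$;
\item two numbers $\gamma_p,\gamma_q$.
\end{itemize}
Put $\omega_p=\omega'_p=0$ and $\gamma_j=0$ for $j\in O$. With $\eta=\diag(\omega_jd_j)$, $\eta'=\diag(\omega'_jd_j)$ and $\gamma=\diag(\gamma_j)$, set
\[
H=\eta+\epsilon h,\qquad H'=\eta'+\epsilon(h'-\gamma).
\]
For (i) and (ii) we impose $h=0$ and $\omega=0$. Then $H=0$, and $n^2$ unknowns remain.

A \emph{move} from $A$ to $B$ is a pair $(i,j)$ with $i\in A$, $j\ne i$ and $B=A-i+j$, where a singleton is again read as $\emptyset$. For a move, put $z=d(B)-d(A)$. Then
\[
z=\begin{cases}d_j-d_i&\text{if }j\notin A,\\ -d_i&\text{if }j\in A\text{ and }|A|\ge3,\\ -d_i-d_j&\text{if }A=\{i,j\}.\end{cases}
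\]
For fixed $(i,j)$ these three values are distinct and nonzero. Define $\zeta$ and $\zeta'$ in the same way, using the diagonals of $\eta$ and $\eta'$ in place of $d$. If $i=p$, then in all three cases $\zeta=\omega_j(z+d_p)$ and $\zeta'=\omega'_j(z+d_p)$.

Write $\Gamma=I+\epsilon\Gamma_1+O(\epsilon^2)$. The eigenvector equation shows that $(\Gamma_1)_{AB}$ is the sum of $J_{ij}/z$ over the moves from $A$ to $B$. So a move contributes $h_{ij}-J_{ij}\zeta/z$ to the coefficient of $\epsilon$ in $\widehat H_{AB}$, and $h'_{ij}-J_{ij}\zeta'/z$ to that in $\widehat H'_{AB}$. At $\epsilon=0$ we have $E=L_{\eta-\eta'}$. Since $\eta-\eta'$ is supported on $O$, this sends $x$ into $W$. Conjugation by $\Gamma$ adds the first-order term $[\Gamma_1,L_{\eta-\eta'}]$, to which a move contributes $J_{ij}(\zeta-\zeta')/z$. Collecting terms, $\epsilon^{-1}\widetilde\Psi$ converges as $\epsilon\to0$ to the class in $V/W$ of the vector $\Phi$ with $\Phi(\emptyset)=0$ and
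\[
\Phi(A)=\sum_{\text{moves from }A}\Big[Z_{ij}(z)\Big(\frac{g_B}{g_A}-1\Big)+h_{ij}-\frac{J_{ij}\zeta'}{z}\Big]x(B)+(L_\gamma x)(A).
\]
Here $Z_{ij}(z)=h_{ij}-J_{ij}\zeta/z-(h'_{ij}-J_{ij}\zeta'/z)/z$. Explicitly,
\begin{equation}\label{eq:Z}
\begin{aligned}
Z_{ij}(z)&=h_{ij}-h'_{ij}/z\qquad(i\ne p),\\
Z_{pj}(z)&=(h_{pj}-\omega_j)-(\omega_jd_p+h'_{pj}-\omega'_j)/z+\omega'_jd_p/z^2 .
\end{aligned}
\end{equation}
Denote the values of $Z_{ij}$ at the three possible $z$ by
\[
\alpha_{ij}=Z_{ij}(d_j-d_i),\qquad\beta_{ij}=Z_{ij}(-d_i),\qquad\kappa_{ij}=Z_{ij}(-d_i-d_j),
\]
and put $\beta_i(B)=\sum_{j\in B}\beta_{ij}$. Let $Z_{AB}$ be the sum of $Z_{ij}(z)$ over the moves from $A$ to $B$, and let $P(A)=g_Ax(A)$. Then
\begin{equation}\label{eq:Phi}
\frac{\Phi(A)}{x(A)}=\frac{(ZP)(A)}{P(A)}+R(A),
\end{equation}
where the linear form $R(A)$ does not depend on $g$. If $Z=0$ and $\omega'=0$, then $R(A)=(L_{h+\gamma}x)(A)/x(A)$.

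\paragraph{Step 4: a limiting system.}
For nonempty $C\subseteq O$, call $\{Cp,Cq,Cpq\}$ the \emph{class} of $C$. Since $x$ is constant on classes, $\Phi\in W$ means that \eqref{eq:Phi} vanishes at $\{p,q\}$ and is constant on each class.

Let $\mathcal Z$ be a family of subsets of $X$, each of size at least two, such that:
\begin{itemize}
\item $\mathcal Z$ contains a set of each size $2,\dots,n$;
\item $\mathcal Z$ omits at least one member of every class;
\item $\mathcal Z$ omits $\{p,q\}$ and all members of the classes with $|C|=1$.
\end{itemize}
Let $u$ be a function on sets of size at least two that is zero on $\mathcal Z$ and positive elsewhere. In each class choose a reference member outside $\mathcal Z$, taking $Cpq$ when $|C|=1$. Write the equations of the class as differences from its reference member.

For $\sigma>0$, put $P(A)=\sigma u(A)$ off $\mathcal Z$ and $P(A)=\rho_{|A|}$ on $\mathcal Z$, keeping $P(\emptyset)=1$. For every $w$ there are unique $\rho_k>0$ that make $g$ balanced with constant $w$, and they tend to zero as $w\to-\infty$. Multiply the equation of each $A\in\mathcal Z$ by $P(A)/\sigma$, and let $w\to-\infty$. Then multiply the equation of each two-element set $A$ by $P(A)$, and let $\sigma\to0$. The limiting system contains the following equations.
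\begin{itemize}
\item[(a)] For each $A\in\mathcal Z$ that meets $\{p,q\}$,
\[
\sum_{i\in A,\ j\notin A}\alpha_{ij}\,u(A-i+j)+\sum_{i\in A}\beta_i(A\setminus\{i\})\,u(A\setminus\{i\})=0 .
\]
\item[(b)] For each pair $\{i,j\}$ that meets $\{p,q\}$, $\ \kappa_{ij}+\kappa_{ji}=0$.
\item[(c)] On each class that is disjoint from $\mathcal Z$ and has $|C|\ge2$, the quantity $(Zu)(A)/u(A)+R(A)$ is constant.
\end{itemize}
A minor that is nonzero in a limit is nonzero near that limit. So it suffices to show that this system has rank $2^{n-1}-1$, $n^2$ and $2n^2-1$ in cases (i), (ii) and (iii), respectively.

Equations (a) and (b) are linear in $(\alpha,\beta,\kappa)$, with coefficients continuous in $u$. We may therefore bound their rank from below using any nonnegative $u$ that vanishes on $\mathcal Z$, and afterwards perturb $u$ to be positive off $\mathcal Z$. We use (c) only once $Z=0$ is known, and then it does not involve $u$.

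\paragraph{Step 5: solving the system.}
For $r\ge 2$, identify $O$ with the integers modulo $r$, and fix distinct positive numbers $a_j$ for $j\in O$. For $r\ge5$, an \emph{interval} is a set $I_j=\{j-1,j,j+1\}$, and we use five types of subsets $C\subseteq O$:
\begin{center}
\begin{tabular}{cl}
type 1 & sets of size two;\\
type 2 & the sets $O\setminus\{j\}$;\\
type 3 & the sets $O\setminus\{j,k\}$ with $j,k$ distinct and not consecutive;\\
type 4 & sets of size three that are not intervals (only if $r\ge7$);\\
type 5 & the sets $\{i\}\cup I_{i+3}$ (only if $r\ge7$).
\end{tabular}
\end{center}
For $r\ge5$, let $\mathcal Z$ consist of the sets $Cp$ and $Cq$ with $C$ of these types, the sets $Op$ and $Opq$, and all $C\subseteq O$ with $|C|\ge2$ and $|C|\ne r-1$. For $j\in O$, put
\[
u(\{j,p\})=1,\quad u(\{j,q\})=a_j,\quad u(O\setminus\{j\})=u((O\setminus I_j)pq)=u(Oq)=1 .
\]
If $r\ge7$, let $K=\{0,1,3,4\}$, add $Kq$ and $Kpq$ to $\mathcal Z$, and also put
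\[
u(I_jp)=1,\qquad u(I_jq)=a_j,\qquad u(Kp)=1 .
\]
All other values of $u$ are zero. The set $K$ contains no interval, so it is neither of type 5 nor of the form $O\setminus I_j$. Hence $u$ vanishes on $\mathcal Z$. The conditions of Step 4 hold, with type 3 supplying the size $r-1$. Note that equation (a) for $A$ involves only sets of sizes $|A|$ and $|A|-1$.

\medskip\noindent\emph{The case $r\ge7$.} We show that all the unknowns vanish.
\begin{enumerate}
\item Take $C=\{i,k,k+1\}$ of type 4, so $i\notin\{k-1,k,k+1,k+2\}$. Replacing $i$ by $k-1$ or $k+2$ gives an interval. The only other replacements that give an interval are $k$ by $k+2$ when $i=k+3$, and $k+1$ by $k-1$ when $i=k-2$. Apart from these extra terms, the equations for $Cp$ and $Cq$ are
\[
\alpha_{i,k-1}+\alpha_{i,k+2}=0,\qquad a_k\alpha_{i,k-1}+a_{k+1}\alpha_{i,k+2}=0 .
\]
There are no extra terms when $k=i+3$ or $k=i-4$, so $\alpha_{i,i\pm2}=0$ for all $i$. Thus all extra terms vanish, and $\alpha_{i,k-1}=\alpha_{i,k+2}=0$ for every such $C$. This gives $\alpha_{ij}=0$ if $j-i\notin\{0,-1,-2,-3\}$, and also if $j-i\notin\{0,1,2,3\}$. As $r\ge7$, we get $\alpha_{ij}=0$ for all distinct $i,j\in O$.

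\item The type 5 equations now read $\beta_i(I_{i+3})+\beta_{ip}=\beta_i(I_{i+3})+\beta_{iq}=0$, so $\beta_{ip}=\beta_{iq}$. The type 1 equations are
\begin{equation}\label{eq:type1}
\begin{aligned}
(\beta_{ij}+\beta_{ip})+(\beta_{ji}+\beta_{jp})&=0,\\
a_j(\beta_{ij}+\beta_{iq})+a_i(\beta_{ji}+\beta_{jq})&=0 .
\end{aligned}
\end{equation}
They give $\beta_{ij}=-\beta_{ip}$ for distinct $i,j\in O$, and type 5 then gives $-2\beta_{ip}=0$. So $\beta_{ij}=0$ for all $i\in O$ and $j\in X\setminus\{i\}$.

\item The type 2 equations are $\beta_p(O\setminus\{j\})=\beta_q(O\setminus\{j\})=0$. Hence $\beta_{pj}=\beta_{qj}=0$ for all $j\in O$.

\item If $j,k$ have cyclic distance at least three, type 3 gives $\alpha_{pj}+\alpha_{pk}=\alpha_{qj}+\alpha_{qk}=0$. The graph of such pairs is invariant under rotation and has an odd cycle: $0,3,6,2,5,1,4$ if $r=7$; $0,3,6,1,4$ if $r=8$; and $0,3,6$ if $r\ge9$. So $\alpha_{pj}=\alpha_{qj}=0$ for all $j\in O$. The equations with $\{j,k\}=\{i-1,i+1\}$ then give $\alpha_{iq}=\alpha_{ip}=0$.

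\item The equations for $Op$, $Opq$, $Kq$ and $Kpq$ give in turn $\alpha_{pq}=0$, $\beta_{pq}=0$, $\alpha_{qp}=0$ and $\beta_{qp}=0$.
\end{enumerate}
Thus $\alpha=\beta=0$. By \eqref{eq:Z}, $h_{ij}=h'_{ij}=0$ for $i\ne p$, and so (b) gives $\kappa_{pj}=0$. Each $Z_{pj}$ is a quadratic in $1/z$ with three distinct zeros, so it vanishes. Therefore $Z=0$, $\omega'=0$, $\omega_q=0$, $h_{pj}=\omega_j$ and $h'_{pj}=-\omega_jd_p$.

It remains to use (c). Put $y(C)=\gamma_p+\frac12\sum_{j\in O}\omega_j+\frac12\sum_{j\in C}\omega_j$. For $|C|\ge2$ we have
\[
R(Cp)=y(C),\qquad R(Cq)=\gamma_q,\qquad R(Cpq)=y(C)+\gamma_q .
\]
If $C$ consists of three or four consecutive residues, its class is disjoint from $\mathcal Z$, so $\gamma_q=0$ and $y(C)=0$. Comparing $I_{j-2}$ with $I_{j-2}\cup\{j\}$ gives $\omega_j=0$, and then $\gamma_p=0$. The rank is therefore $2n^2-1$. Since $(Q,Q)$ is always in the kernel of $\Psi_{Q,x}$, this proves (iii), and hence also (ii) for $n\ge9$.

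\medskip\noindent\emph{The cases $r=5,6$.} Here $h=0$ and $\omega=0$, so $\omega'_q=0$. By \eqref{eq:Z}, two zeros force $Z_{pj}$ to vanish when $j\in O$, and one zero suffices for every other $Z_{ij}$.

The type 2 equations give $\beta_{pj}=\beta_{qj}=0$ for $j\in O$, so $Z_{qj}=0$. The equation for $(O\setminus\{i-1,i+1\})q$ then gives $\alpha_{ip}=0$, so $Z_{ip}=0$ for $i\in O$. The equation for $Op$ gives $Z_{pq}=0$. Now (b) gives $Z_{jq}=0$, $Z_{qp}=0$ and $\kappa_{pj}=0$, whence $Z_{pj}=0$. Finally, \eqref{eq:type1} gives $Z_{ij}=0$ for $i,j\in O$. Thus $h'=0$ and $\omega'=0$. The class of $O\setminus\{0,1\}$ is disjoint from $\mathcal Z$, and (c) gives $\gamma_p=\gamma_q=\gamma_p+\gamma_q$. So $\gamma=0$, which proves (ii).

\medskip\noindent\emph{The cases $r\le3$.} Set all unknowns other than $h'$ to zero. We need $2^{n-1}-1$ independent equations.

If $r\le1$, replace the construction in Step 4 by the balanced vector $g_A=\sigma^{|A|}$. Multiply the equation of each two-element set $A$ by $P(A)$ and let $\sigma\to0$. The limit is (b). These equations involve disjoint sets of variables, and there are $2^{n-1}-1$ of them.

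If $r=2$, take $\mathcal Z=\{O,Op,Opq\}$ and let $u$ be the indicator of $Oq$. Keep only the variables $h'_{pq}$, $h'_{p0}$, $h'_{qp}$ and $h'_{jp},h'_{jq}$ for $j\in O$. The equation for $Op$ forces $h'_{pq}=0$, the equation for $Opq$ forces $h'_{p0}=0$, and (b) forces the other five to vanish. So the rank is $7$.

If $r=3$, let $\mathcal Z$ consist of $Op$, $Opq$, and the sets $C,Cp,Cq$ for $C\subseteq O$ of size two. Put $u(Oq)=u(\{j,p\})=1$ and $u(\{j,q\})=a_j$, with $u=0$ elsewhere. Keep the same variables, of which there are now nine, together with the six $h'_{ij}$ with $i,j\in O$. The first nine vanish as before, and \eqref{eq:type1} forces the other six to vanish. So the rank is $15$. This proves (i). \qed

\subsection*{Proofs of the theorems}

\noindent{\bf Theorem \ref{thm:main}.} \emph{Let $T$ be a ranked tree on $n\ge9$ languages. For almost every positive $\theta$, every history $(T',\theta')$ with the same present-day sharing vector satisfies $X'_k=X_k$ for $8\le k\le n$ and $Q'_k=Q_k$ for $9\le k\le n$.}

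\begin{proof}
Differentiating \eqref{eq:recursion}, with $L=L_{Q_k}$ and $x=\iota M_{k-1}$, gives
\begin{equation}\label{eq:tangent}
e^{-L}\,\im dM_k=\Big\{\int_0^1e^{-sL}L_{H'}e^{sL}x\,ds : H'\in\mathbb R^{X_k\times X_k}\Big\}+\iota\,\im dM_{k-1},
\end{equation}
and the last summand lies in $W$.

We first show that the generic rank of $dM_k$ does not depend on the tree. For $k\le5$, Lemma \ref{lem:rank}(i) and induction show that $\im dM_k$ is generically the whole space $\{f:f(\emptyset)=0\}$. For $k=6$, the values of $x$ therefore fill an open subset of $\{x\in W:x(\emptyset)=1\}$. So the generic rank of $dM_6$ is $\dim W-1$ plus the maximum rank of $\Psi_{Q,x}(0,\cdot)$ over all $Q$ and all $x$ in this affine space. This number does not depend on the tree. For $k\ge7$, Lemma \ref{lem:rank}(ii) shows that the generic rank of $dM_k$ exceeds that of $dM_{k-1}$ by $k^2$.

The generic rank of an analytic map is its maximum rank. We can thus apply Lemma \ref{lem:sard} to $T$ and each of the finitely many ranked trees $T'$, including $T$ itself. Let $\theta$ be positive and outside the exceptional sets of Lemmas \ref{lem:sard} and \ref{lem:rank}. Suppose that $(T',\theta')$ has the same sharing vector $M_n$. Write $Q=Q_n$, $Q'=Q'_n$ and $L=L_Q$. Let $x$ and $x'$ be the sharing vectors of the two histories just after their last splits, whose daughters are $\{p,q\}$ and $\{p',q'\}$.

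Replacing $Q'$ by $(1+\epsilon)Q'$ changes the sharing vector of the competitor with derivative $L_{Q'}M_n=L_{Q'}e^Lx$. By Lemma \ref{lem:sard}, this vector lies in $\im dM_n(\theta)$. By \eqref{eq:tangent}, $\Psi_{Q,x}(Q',H')=0$ for some $H'$. Lemma \ref{lem:rank}(iii) gives $Q'=\tau Q$ for a real number $\tau$, and hence
\[
x'=e^{(1-\tau)L}x .
\]
If $\tau<1$, then $(*)$ contradicts $x'(\{p',q'\})=1$. If $\tau>1$, then $(*)$ applied to $x=e^{(\tau-1)L}x'$ contradicts $x(\{p,q\})=1$. So $Q'=Q$ and $x'=x$. By $(*)$ applied to epoch $n-1$, the only pair on which $x$ equals $1$ is $\{p,q\}$. Therefore $\{p',q'\}=\{p,q\}$ and $X'_{n-1}=X_{n-1}$.

Since $\iota$ is injective, the two histories have the same sharing vector at the end of epoch $n-1$. We repeat the argument for epochs $n-1,\dots,9$, discarding a null set of parameters each time.
\end{proof}

\noindent{\bf Theorem \ref{thm:finite}.} \emph{For each $n\ge9$, the conclusion of Theorem \ref{thm:main} holds under the equal-input model for all but finitely many values of $\pi$.}

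\begin{proof}
Equation \eqref{eq:recursion} holds with the same $W$ and $\iota$, and with $L_Q$ replaced by
\[
(L^\pi_Qf)(A)=(L_Qf)(A)+\pi\sum_{i\in A}m_if(A\setminus\{i\}),\qquad m_i=-\sum_jQ_{ij}.
\]
This is still linear in $Q$. The added term involves only sets smaller than $A$, and $L_Q$ involves no larger ones. So for fixed $\theta$, the matrix exponentials and the minors of $\Psi$ are polynomials in $\pi$.

For each ranked tree on at most $n$ languages and each applicable part of Lemma \ref{lem:rank}, choose a parameter value and a minor that witness the assertion at $\pi=0$. If $\pi$ is not one of the finitely many roots of these polynomials, Lemma \ref{lem:rank} holds for $L^\pi$. Observation $(*)$ also holds, with killing rate $(1-\pi)\sum_{i\in A}m_i$. The proof of Theorem \ref{thm:main} used no other property of $L_Q$.
\end{proof}

\noindent{\bf Theorem \ref{thm:top}.} \emph{Suppose that characters are homoplasy-free, and let $T$ be a ranked tree on $n\ge4$ languages. For a nonempty open set of positive $\theta$, every ranked tree $T'$ with $X'_k=X_k$ for all $k\ge4$ has positive parameters giving the same distribution of cognate partitions as $(T,\theta)$.}

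\begin{proof}
We may use the same rates in both histories after epoch $4$, so assume $n=4$ and $X=\{1,2,3,4\}$. The cognate partition is a Markov chain on the $15$ partitions of $X$. Its distribution $P$ evolves by $dP/dt=G_QP$, with $G_Q$ linear in $Q$. For positive rates the chain is irreducible, with stationary distribution $P_Q$. We claim that $Q\mapsto P_Q$ has rank $14$ at some $Q^*$ with positive rates.

The claim implies the theorem. As $\tau\to\infty$, the maps $Q\mapsto e^{\tau G_Q}P_0$ converge to $Q\mapsto P_Q$ in $C^1$ near $Q^*$, uniformly over initial distributions $P_0$. So there are a number $\tau$ and an open neighborhood $U$ of $P_{Q^*}$ such that every distribution in $U$ can be reached from every $P_0$, using $Q_4=\tau Q$ with $Q$ near $Q^*$. Every ranked tree therefore realizes all of $U$ with positive parameters. The positive parameters of $T$ that give a distribution in $U$ form the required open set.

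To prove the claim, note that differentiating $G_QP_Q=0$ in the direction $H$ gives $G_Q\,dP_Q(H)=-G_HP_Q$. So it suffices that $H\mapsto G_HP_Q$ have rank $14$. We use the following probabilities as coordinates: $s_{ij}$, that $i$ and $j$ agree; $t_l$, that the three languages other than $l$ agree; $f_X$, that all four agree; and $f_{ij|kl}$, that $i$ agrees with $j$ and $k$ agrees with $l$. Let $H=(h_{ij})$ have trace zero. With $\{i,j,k,l\}=X$, the coordinates of $G_HP$ are
\begin{align*}
\dot s_{ij}&=(h_{ii}+h_{jj})s_{ij}+h_{ij}+h_{ji}+\sum_{a\in\{k,l\}}(h_{ia}s_{aj}+h_{ja}s_{ai}),\\
\dot t_l&=-h_{ll}t_l+\sum_{a\ne l}\Big(h_{al}t_a+s_{X\setminus\{a,l\}}\sum_{b\ne a,l}h_{ab}\Big),\\
\dot f_X&=\sum_{a\ne b}h_{ab}t_a,\\
\dot f_X-\dot f_{ij|kl}&=h_{ij}t_i+h_{ji}t_j+h_{kl}t_k+h_{lk}t_l-(h_{ij}+h_{ji})s_{kl}-(h_{kl}+h_{lk})s_{ij}.
\end{align*}
They depend on $P$ only through $(s,t)\in\mathbb R^{10}$. We show that they have rank $14$ for one $(s,t)$, and hence for almost all, and that the stationary values of $(s,t)$ contain an open set.

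Take $s_{12}=s_{13}=1$, all other $s_{ij}=0$, and $t=(1,1,2,1)$, and suppose that $G_HP=0$. Subtracting the three differences $\dot f_X-\dot f_{ij|kl}$ from $\dot f_X$ gives $h_{24}+h_{42}+h_{34}+h_{43}=0$. With $\dot s_{24}=\dot s_{34}=0$, this gives $h_{41}=0$. Put $a=h_{42}$, $b=h_{43}$, $c=a+b$, $u=h_{32}$ and $v=h_{31}$. The equations for $s_{24},s_{34},s_{14},s_{23}$ and the three differences give
\begin{gather*}
h_{24}=-a,\qquad h_{34}=-b,\qquad h_{14}=-c,\qquad h_{13}=-2v,\\
h_{23}=c-2u,\qquad h_{21}=u-v-c,\qquad h_{12}=b+c-u+v .
\end{gather*}
The equations for the $t_l$ give
\[
h_{11}=u+v-c,\quad h_{22}=u+v+b+2c,\quad h_{33}=c-u-v,\quad h_{44}=-b-2c .
\]
The trace is now $u+v$, while $\dot s_{13}=u-v$ and $\dot s_{12}=2(v+b+c)$. So $u=v=0$ and $a=-2b$. The kernel has dimension at most one in the $15$-dimensional space of traceless matrices, and the rank is $14$.

Finally, take $m_i=1$ and borrowing rates $\epsilon b_{ij}$. The stationary equations for the sharing vector give
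\begin{align*}
s_{ij}&=\epsilon\bar s_{ij}+O(\epsilon^2),&\bar s_{ij}&=\tfrac12(b_{ij}+b_{ji}),\\
t_l&=\epsilon^2\bar t_l+O(\epsilon^3),&\bar t_l&=\tfrac13\sum_{i\ne l}\bar s_{X\setminus\{i,l\}}\sum_{j\ne i,l}b_{ij}.
\end{align*}
Increasing $b_{ij}$ and decreasing $b_{ji}$ at unit speed fixes $\bar s$, $\bar t_i$ and $\bar t_j$, and changes $\bar t_l$ at speed $(\bar s_{jk}-\bar s_{ik})/3$. Suppose $\bar s_{12}=\bar s_{23}=\bar s_{34}=1$ and the other $\bar s_{ij}$ vanish. Then the pairs $13$, $24$, $12$ and $34$ change exactly $\bar t_2$, $\bar t_3$, $\bar t_4$ and $\bar t_1$, respectively. So the polynomial map $b\mapsto(\bar s,\bar t)$ has rank $10$ somewhere, and hence at some positive $b$. For small $\epsilon$ the same is true of $b\mapsto(s,t)$, so the stationary values of $(s,t)$ contain an open set.
\end{proof}

\end{document}
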